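# Variable importance in adaptively grown regression trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ishwaran (2007) expressed variable importance (VIMP) through the node mean squared errors of maximal subtrees. He assumed that the regression function is constant on the terminal nodes of the fitted tree and that the terminal values converge. We remove both assumptions. Suppose each daughter of a node with $N$ cases receives at least $k^{1-\beta}N^\beta$ of them. If $\beta>1/2$, the formula holds for every splitting rule and covariate distribution, with an error that vanishes as $k\to\infty$, uniformly in the sample size. For bounded responses in $d$ dimensions the error is $O(\sqrt{d\log k/k})$. Neither $\beta>1/2$ nor $k\to\infty$ can be relaxed. The bound extends to forests, to permutation importance, and to randomizing only the splits on the variable under study. For CART forests we obtain exact limits and show that Ishwaran's VIMP can remain positive for pure noise, however many trees are averaged.

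## Contents

1. Introduction
2. Regular trees
3. Noising up a variable
4. Terminal values along a noised up path
5. VIMP and node mean squared error
6. Random forests
7. An example

## 1. Introduction

A regression tree assigns a covariate $\mathbf x\in\mathbb R^d$ to a terminal node $L$ and predicts by $a(L)$, the average response of the learning cases in $L$. The node also has a population mean $a_0(L)$. The two can differ systematically, because CART [2] and random forests [3] use the same responses to choose $L$ and to compute $a(L)$.

The importance (VIMP) of a variable $x_v$ is the increase $\Delta_v$ in prediction error when $x_v$ is noised up. In Ishwaran's version [1], a case that meets a split on $x_v$ tosses fair coins for the rest of its way down the tree. His Theorem 1 and Corollary 1 give

$$\Delta_v\to\mathbb E\sum_{T'}\theta_0(T'),\tag{1.1}$$

where $T'$ runs over the maximal subtrees for $x_v$ and $\theta_0$ is the node mean squared error. The regression function is assumed constant on the terminal nodes of the fitted tree, and each $a(L)$ is assumed to converge to $a_0(L)$. For forests, under similar assumptions, node mean squared error gives an upper bound.

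Later theory has mostly concerned permutation importance [4, 5, 6] or alternatives to it [8]. Bénard, Da Veiga and Scornet [7] found the limits of permutation importance for CART forests with $o(n/\log^9n)$ terminal nodes per tree, assuming that the population tree is consistent. In their setting a permuted covariate has a bounded density with respect to the original one, so $L_2$ consistency controls the noised up predictor. Coin tossing has no such property. It can put large weight on tiny nodes, and CART tends to create these when it splits on noise [2, 10].

The closest result we know that does control coin tossing is the uniform bound of Wager and Walther [9] on $|a(L)-a_0(L)|$. It requires bounded responses, a design density bounded above and below, daughters that keep a fixed fraction of their parent's cases, and a node size $k\gg\log n\cdot\max(\log d,\log\log n)$. A factor $\log n$ is unavoidable in any bound that covers all terminal nodes at once.

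We show that VIMP does not pay this factor. Theorem 1 is a finite sample form of (1.1) whose error does not involve $n$. It needs no design density and no structural assumption on the regression function, and daughters need keep only slightly more than the square root of their parent's cases. Theorem 2 shows that the square root is the exact threshold and that $k\to\infty$ is necessary. Theorem 1 also covers the two noising rules that [1] left as too difficult to analyze. Theorems 3 and 4 identify what VIMP measures in CART forests.

As in [1], prediction error is an expectation over an independent test case, and the data are not bootstrapped. Subsampling is allowed. Since [7] places no restriction on daughter sizes, our results on permutation importance complement theirs and do not contain them.

## 2. Regular trees

The learning cases $(\mathbf x_i,Y_i)$, $i\le n$, and the test case $(\mathbf x,Y)$ are independent and identically distributed. Write $P$ for the law of $\mathbf x$ and $\mu(\mathbf x)=\mathbb E(Y\mid\mathbf x)$. We assume either $|Y|\le1$ or

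$$\mathbb E\{\exp(Y^2)\mid\mathbf x\}\le2.\tag{2.1}$$

After rescaling, (2.1) covers any bounded $\mu$ with Gaussian errors.

A tree is built from splits $x_v\le c$, chosen by any measurable rule that uses the learning data and independent randomization. Its nodes are boxes. For a box $A$, let $N(A)$ be its number of learning cases, $a(A)$ their average response, and $a_0(A)=\mathbb E(Y\mid\mathbf x\in A)$. Set $a_0(A)=0$ if $P(A)=0$.

DEFINITION 1. Let $1\le k\le n$ be an integer and $0\le\beta<1$. A tree is *$(k,\beta)$-regular* if every daughter $A'$ of every internal node $A$ satisfies

$$N(A')\ge k^{1-\beta}N(A)^\beta.\tag{2.2}$$

It is *$\alpha$-balanced with node size $k$* if $N(A')\ge\max\{k,\alpha N(A)\}$, where $0<\alpha\le1/2$.

Every node of a regular tree has at least $k$ cases, and $\beta=0$ is the usual node size rule. The balanced trees are those of [9]. They are $(\lfloor\alpha^3k\rfloor,3/4)$-regular when $\alpha^3k\geq1$.

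DEFINITION 2. A *$(k,\beta)$-CART tree* draws $q$ of the $d$ variables uniformly at each node ($q$ is *mtry*). Among the splits on these variables that satisfy (2.2), it takes one with the largest decrease in sum of squares, breaking ties at random. A node is terminal when no such split exists.

## 3. Noising up a variable

### 3.1. Three rules

Let $V$ be a set of variables. Each of the following rules sends $\mathbf x$ down a random path to a terminal node $\tilde L$.

* *Subtree rule.* Follow $\mathbf x$ until the first split on $V$. Toss a fair coin there and at every later node. This is the rule of [1].
* *Split rule.* Toss a fair coin at splits on $V$, and follow $\mathbf x$ elsewhere. This is proposed in [1, Section 3.1] and used in [11].
* *Permutation rule.* Replace $\mathbf x_V$ by an independent copy and follow the new covariate.

With $V=\emptyset$ we get the terminal node $L$ containing $\mathbf x$. For the last two rules only, we assume that the marginal laws $P_V$ and $P_{-V}$ satisfy

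$$\kappa^{-1}P_V\otimes P_{-V}\le P\le\kappa\,P_V\otimes P_{-V}.\tag{3.1}$$

For the subtree rule, $P$ is arbitrary and we set $\kappa=1$. Let $Q(A)$ be the probability, given the tree, that the path visits $A$. Call a node at which a coin is tossed a *coin node*.

**Lemma 1.** *Each daughter of a coin node $A$ has probability $Q(A)/2$. If $A'$ is reached from $A$ without a coin toss, then $Q(A')P(A)\le\kappa^2Q(A)P(A')$.*

PROOF. The first claim is clear. Under the subtree rule, $Q=P$ until a coin is tossed. Under the permutation rule, $Q=P_V\otimes P_{-V}$, and (3.1) applies. Under the split rule, $Q(A)=2^{-r}P_{-V}(A_{-V})$, where $r$ counts the splits on $V$ above $A$. The nodes $A$ and $A'$ have the same $r$ and the same projection on $V$, so (3.1) again gives the claim. □

### 3.2. Prediction error

A forest has $B\ge1$ trees. Each uses all the learning data, or a subsample drawn without replacement independently of the data. The trees are noised up independently, and

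$$\Delta_V=\mathbb E\Big(Y-\frac1B\sum_ba(\tilde L_b)\Big)^2-\mathbb E\Big(Y-\frac1B\sum_ba(L_b)\Big)^2.$$

Let $\Delta_{V,0}$ be the same quantity with $a_0$ in place of $a$. We write $\Delta_v$ when $V=\{v\}$.

DEFINITION 3 (after [1]). A *maximal $V$-subtree* $T'$ consists of a node that splits on $V$, and has no ancestor that does, together with its descendants. Its *node mean squared error* is

$$\theta_0(T')=\sum_{L,L'}P(L)\,2^{-\operatorname{depth}(L')}\{a_0(L')-a_0(L)\}^2.$$

The sum is over terminal nodes of $T'$, and depth is measured from the root of $T'$.

## 4. Terminal values along a noised up path

### 4.1. Cascades

We will inspect the path each time the logarithm of the node size has fallen by a factor $R$. From one inspection to the next, the cost of describing a node falls by the factor $R$, while the path spreads over at least $M$ nodes. If $M>R$, the cost of the choices near the root is shared among so many terminal nodes that it disappears. The next lemma makes this precise.

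Let the points of $I=\{1,\dots,m\}$, $m\ge2$, carry independent random marks. Give each nonempty $S\subset I$ a fixed list $\mathscr D(S)$ of nonempty subsets of $S$, including $S$. Fix integers $M$ and $J\ge0$, and numbers $1<\rho<M$ and $h\ge1$ with $\log m\le h\rho^J$.

DEFINITION 4. A *cascade* is a sequence of families $\mathscr S_J=\{I\},\mathscr S_{J-1},\dots,\mathscr S_0$, whose members carry weights $w\ge0$, such that:

1. The sets in $\mathscr S_j$ are disjoint and satisfy $\log|\mathscr D(S)|\le h\rho^j$.
2. Each set in $\mathscr S_{j-1}$ belongs to $\mathscr D(S)$ for some $S\in\mathscr S_j$, its parent.
3. The top weight is 1. The children of $S$ have total weight at most $w(S)$, and each has weight at most $w(S)/M$.

**Lemma 2.** *Let $U(S)\ge0$ depend only on the marks in $S$, with $\mathbb Ee^{U(S)}\le3|\mathscr D(S)|$. Let $1\le p<\gamma=\log M/\log\rho$. For any event $\mathscr E$ of probability at least $1/(m+1)$,*

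$$\mathbb E\Big\{\sup_{\text{cascades}}\sum_{S\in\mathscr S_0}w(S)U(S)^p\,\Big|\,\mathscr E\Big\}\le C(M,\rho,p)\,h^p.$$

PROOF. A *skeleton* is a sequence of families with properties 1 and 2 in which no set has more than $M$ children. Every cascade contains a skeleton, with bottom family $\mathscr S_0'$, such that

$$\sum_{S\in\mathscr S_0}w(S)U(S)^p\le M^{-J}\sum_{S\in\mathscr S_0'}U(S)^p.\tag{4.1}$$

This follows by induction on the height. Indeed, if $f_i\ge0$, $0\le w_i\le1/M$ and $\sum w_i\le1$, then $\sum w_if_i$ is at most $1/M$ times the sum of the $M$ largest $f_i$.

For $1\le\nu\le\min(m,M^J)$, let $\mathscr F_\nu$ consist of all collections of $\nu$ bottom sets from a common skeleton. Put

$$g_\nu=\nu(M^J/\nu)^{1/\gamma}\ge\max(\nu,\rho^J).$$

The sets of such a collection and their ancestors form a tree with at most $\min(\nu,M^{J-j})$ vertices at level $j$. There are at most $4^e$ ordered trees with at most $e$ edges. Given its parent, a set at level $j$ can be chosen in at most $\exp(h\rho^{j+1})$ ways. Hence

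$$\log|\mathscr F_\nu|\le\sum_{j<J}\min(\nu,M^{J-j})(\log4+h\rho^{j+1})\le Chg_\nu.$$

For the last step, split the sum at $j=\log_M(M^J/\nu)$. Both parts are bounded by geometric series because $1<\rho<M$.

The sets in $F\in\mathscr F_\nu$ are disjoint, so $\mathbb E\exp\sum_{S\in F}U(S)\le e^{3h\nu}$. Let $H$ be the maximum of $\sum_{S\in F}U(S)/(hg_\nu)$ over $\nu$ and $F\in\mathscr F_\nu$. Markov's inequality and a union bound give, for $z\ge3$,

$$\mathbb P(H>C+z\mid\mathscr E)\le m(m+1)e^{-zh\rho^J}\le e^{3-z}.$$

Thus $\mathbb E(H^p\mid\mathscr E)\le C$. In any skeleton, the $\nu$th largest bottom value of $U$ is at most $Hh(M^J/\nu)^{1/\gamma}$. The right side of (4.1) is therefore at most $(Hh)^p/(1-p/\gamma)$. □

### 4.2. The basic estimate

**Proposition 1.** *For each of the three rules, and all $k\ge k_0$,*

$$\mathbb E\{a(\tilde L)-a_0(\tilde L)\}^2\le C\eta_k$$

*in each of the following cases.*

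*(a) The tree is $(k,\beta)$-regular with $\beta>1/2$, $|Y|\le1$, and $\eta_k=d\log k/k$.*

*(b) The tree is $\alpha$-balanced with node size $k$, $|Y|\le1$, and $\eta_k=\log k\,\log(dk)/k$.*

*(c) The tree is $(k,\beta)$-regular with $\beta>1/2$, (2.1) holds, and $\eta_k=k^{-c}$ for some $c=c(\beta)>0$.*

*The constants $C$ and $k_0$ depend only on $\kappa$ and on $\beta$ or $\alpha$, except that in (c) $C$ also depends on $d$.*

PROOF. In case (b), replace $k$ by $\lfloor\alpha^3k\rfloor$ and put $\beta=3/4$, so that (2.2) holds.

*Step 1: a ghost sample.* Following [12], add $n$ independent ghost cases and list all $m=2n$ cases in random order. Put $\sigma_i=1$ for learning cases and $\sigma_i=-1$ for ghosts. Given the $m$ covariates, the marks $(\sigma_i,Y_i)$ have the law of independent marks, with fair signs independent of the responses, conditioned on $\mathscr E=\{\sum\sigma_i=0\}$. This event has probability at least $1/(m+1)$.

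Identify a node $A$ with its set of pooled cases. Thus $|A|=N(A)+N'(A)$, where $N'$ counts ghosts. Fix a number $K\ge k$. Call $A$ *faulty* if $|A|\ge K$ and at least one of the conditions

$$\tfrac12\le N'(A)/N(A)\le2,\qquad\tfrac14\le nP(A)/N(A)\le4\tag{4.2}$$

fails. Call $A$ *clean* if none of its strict ancestors is faulty.

Given the learning data, the tree and the path, $N'(A)$ is binomial$(n,P(A))$. By Chernoff's bounds, the first condition in (4.2) holds while the second fails with probability at most $e^{-N(A)/12}$. A faulty node of this kind has $N(A)\ge K/3$, and $N$ decreases strictly along the path. So the path meets one with probability at most $Ce^{-K/36}$.

*Step 2: the tree defines a cascade.* For an integer $r$, put $M=2^r$ and $R=2\beta^{-r-1}$. Let $\rho=R$ in cases (a) and (c), and $\rho=R^2$ in case (b). Fix $r$ so large that $M>\rho$. This is possible because $2\beta>1$, and because $2\beta^2>1$ in case (b).

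Let $J\ge0$ be the largest integer with $m^{R^{-J}}\ge K$, or $J=0$ if $m<K$. Put $t_j=m^{R^{j-J}}$. Then $t_0<K^R$, and $t_0\ge K$ if $J\ge1$. Let $\mathscr S_J$ consist of the root. For $j<J$, let $\mathscr S_j$ consist of the clean nodes of size at most $t_j$ whose parent has size greater than $t_j$. Use the weights $Q$.

In cases (a) and (c), let $\mathscr D(S)$ list the nonempty subsets cut out of $S$ by boxes. There are at most $|S|^{2d}$, so we may take $h=2dR\log K$. In case (b), use intersections with at most $\alpha^{-1}\log|S|$ coordinate half-spaces. Then $\log|\mathscr D(S)|\le\alpha^{-1}\log|S|\log(2d|S|)$, and we may take $h=\alpha^{-1}R^2\log K\log(2dK)$. In every case the descendants of $A$ belong to $\mathscr D(A)$, and $\log m\le h\rho^J$.

It remains to check that $Q(D)\le Q(A)/M$ when $D\in\mathscr S_{j-1}$ lies in $A\in\mathscr S_j$. Suppose not. Every strict ancestor of $D$ has size greater than $t_{j-1}\ge K$ and is not faulty, so it satisfies (4.2). By (2.2), or directly if $A$ is the root, $N(A)\ge(t_j/3)^\beta$.

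The route from $A$ to $D$ has fewer than $r$ coin tosses. Set aside its last step, if there is one. The remainder consists of at most $r-1$ coin steps and at most $r$ runs without a toss. Over each run, $Q$ falls by a factor less than $M$. By Lemma 1 and (4.2), $N$ then falls by a factor at most $16\kappa^2M$. At a coin step, and at the last step, $\log N$ keeps at least the fraction $\beta$ of its value. Therefore

$$\log N(D)\ge\beta^{r+1}\log t_j-C_0=2\log t_{j-1}-C_0,\qquad C_0=\log3+r\log(16\kappa^2M).$$

This contradicts $N(D)\le t_{j-1}$ once $K\ge k_0>e^{C_0}$. So we have a cascade.

Let $A_j$ be the node of $\mathscr S_j$ on the path. Let $U_j$ be any score satisfying the hypothesis of Lemma 2, with $U_j(A_j)=0$ when $A_j$ does not exist. Apply the lemma to levels $J,\dots,j$, with $h\rho^j$ in place of $h$, conditionally on the covariates. This gives

$$\|U_j(A_j)\|_p\le Ch\rho^j,\qquad1\le p<\gamma.\tag{4.3}$$

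*Step 3: faulty nodes are rarely met.* Let $y$ be a function of $Y$ with $|y|\le1$, and define

$$\varphi(S)=\Big(\frac1{|S|}\sum_{i\in S}\sigma_i\Big)^2+\Big(\frac1{|S|}\sum_{i\in S}\sigma_iy_i\Big)^2.$$

Under independent marks, each of the two sums divided by $\sqrt{|S|}$ is a variable $X$ with $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$, and hence $\mathbb Ee^{X^2/4}\le\sqrt2$. By Cauchy–Schwarz, $\mathbb Ee^{|S|\varphi(S)/8}\le\sqrt2$. Put $s_0=K$ and $s_j=t_{j-1}$ for $j\ge1$. Then (4.3) applies to

$$U_j(S)=\frac{s_j}8\max\{\varphi(S'):S'\in\mathscr D(S),\ |S'|\ge s_j\},$$

where an empty maximum is zero.

Let $\Phi$ be the largest value of $\varphi$ among clean nodes of size at least $K$ on the path. If $A$ is such a node and $j$ is least with $|A|\le t_j$, then $A\in\mathscr D(A_j)$ and $|A|\ge s_j$. Since $s_j\ge K^{R^{j-1}}$ for $j\ge1$,

$$\mathbb E\Phi\le C\sum_jh\rho^j/s_j\le Ch/K.\tag{4.4}$$

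The first faulty node on a path is clean. If it violates the first condition in (4.2), then $\Phi>1/9$. Together with Step 1, this gives

$$\mathbb P(\text{the path meets a faulty node})\le Ch/K.\tag{4.5}$$

*Step 4: bounded responses.* Take $K=k$. Let $a^y$, $a'$ and $a_0^y$ be the learning, ghost and population means of $y$ in $\tilde L$. Let $u$, $w$ and $\bar y$ be the pooled means of $\sigma$, $\sigma y$ and $y$ there. If the path meets no faulty node, then $|u|\le1/3$ and

$$(a^y-a')^2=\frac{4(w-u\bar y)^2}{(1-u^2)^2}\le11\Phi.$$

On the same event $N'(\tilde L)\ge k/2$. The ghost sample is independent of the tree and the path, so

$$\mathbb E\{(a'-a_0^y)^2;\,N'(\tilde L)\ge k/2\}\le2/k.$$

On the complementary event use $|a^y-a_0^y|\le2$. By (4.4) and (4.5),

$$\mathbb E(a^y-a_0^y)^2\le Ch/k.\tag{4.6}$$

Taking $y=Y$ proves (a) and (b).

*Step 5: unbounded responses.* Return to general $K\ge k$, and fix $1<p<\min(\gamma,2)$. Let $\psi(S)$ be the average of $Y_i^2$ over the learning cases in $S$. Given the signs, (2.1) implies $\mathbb Ee^{N(S)(\psi(S)-1)}\le1$. Put $s_0'=1$ and $s_j'=t_{j-1}/3$ for $j\ge1$. Then (4.3) applies to

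$$U_j(S)=s_j'\max\{(\psi(S')-1)_+:S'\in\mathscr D(S),\ N(S')\ge s_j'\}.$$

If the path meets no faulty node, then $\psi(\tilde L)\le1+\sum_jU_j(A_j)/s_j'$. This sum has $L_p$ norm at most $C\log K$. Taking $K=z^8$ and using (4.5), we get

$$\mathbb P\{\psi(\tilde L)>z\}\le C(\log z/z)^p,\qquad z\ge k^{1/8}.\tag{4.7}$$

Let $\tau y$ be $Y$ clipped to $[-\tau,\tau]$, so that $|Y-\tau y|\le Y^2/\tau$. Since $\mathbb E(Y^2\mid\mathbf x)\le1$, for $z\ge1$ we have

$$\{a(\tilde L)-a_0(\tilde L)\}^2\le2\tau^2(a^y-a_0^y)^2+\frac{8z^2}{\tau^2}+4\psi(\tilde L)1\{\psi(\tilde L)>z\}.$$

Choose $\tau=k^{1/4}$ and $z=k^{1/8}$. By (4.6) and (4.7), the expectation is at most

$$C\{k^{-1/2}\log k+k^{-1/4}+k^{-(p-1)/8}\log^pk\}.$$

This proves (c). □

**Remark 1.** For bounded responses and $\beta=0$, Steps 1, 3 and 4 still apply with $J=0$ and $h=2d\log m$. They give the weaker bound $Cd\log n/k$.

## 5. VIMP and node mean squared error

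We can now state the main result. Given $\mathbf x$ and the trees, let $\bar\mu_V$ be the conditional mean of $B^{-1}\sum_ba_0(\tilde L_b)$, and let $s_{V,b}^2$ be the conditional variance of $a_0(\tilde L_b)$.

**Theorem 1.** *Suppose all trees of the forest satisfy case (a), (b) or (c) of Proposition 1, with $k\geq k_0$. For each of the three rules,*

$$|\Delta_V-\Delta_{V,0}|\le C\sqrt{\eta_k},\tag{5.1}$$

*uniformly in $n$, $B$, $\mu$ and the splitting rule, where*

$$\Delta_{V,0}=\mathbb E\{\mu(\mathbf x)-\bar\mu_V\}^2-\mathbb E\{\mu(\mathbf x)-\bar\mu_\emptyset\}^2+\frac1{B^2}\sum_b\mathbb Es_{V,b}^2.\tag{5.2}$$

*For a single tree under the subtree rule, and for every covariate distribution,*

$$\Big|\Delta_V-\mathbb E\sum_{T'}\theta_0(T')\Big|\le C\sqrt{\eta_k},\tag{5.3}$$

*the sum being over the maximal $V$-subtrees.*

PROOF. Let $F=B^{-1}\sum_ba(\tilde L_b)$ and $F_0=B^{-1}\sum_ba_0(\tilde L_b)$. Proposition 1 and Minkowski's inequality give $\|F-F_0\|_2\le C\sqrt{\eta_k}$. The norms $\|Y-F\|_2$ and $\|Y-F_0\|_2$ are bounded, so their squares differ by at most $C\sqrt{\eta_k}$. The same holds for $V=\emptyset$, and (5.1) follows.

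The residual $Y-\mu(\mathbf x)$ is orthogonal to $\mu(\mathbf x)-F_0$. The $\tilde L_b$ are independent given $\mathbf x$ and the trees. These two facts give (5.2).

Under the subtree rule, $\tilde L$ is independent of $(\mathbf x,Y)$ given the tree and $L$. Under the same conditioning, $Y-a_0(L)$ has mean zero. For $B=1$, therefore,

$$\Delta_{V,0}=\mathbb E\{a_0(\tilde L)-a_0(L)\}^2=\mathbb E\sum_{T'}\theta_0(T').\qquad\square$$

Formula (5.3) holds even if the tree is inconsistent for $\mu$. In case (b) its error vanishes whenever $k\to\infty$ and $\log d=o(k/\log k)$, whatever the sample size.

Applying (5.3) to $\{v\}$, $\{w\}$ and $\{v,w\}$ also extends Theorem 4 of [1] on paired associations. Up to $O(\sqrt{\eta_k})$, the association $\Delta_{\{v,w\}}-\Delta_v-\Delta_w$ is minus the expected sum of $\theta_0$ over the maximal subtrees of either variable that lie inside a maximal subtree of the other.

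### 5.1. Both conditions are necessary

Let $d=1$, let $\mathbf x$ be uniform on $[0,1]$, and let $Y$ be independent of $\mathbf x$. Use one tree and the subtree rule, which here equals the split rule. All node mean squared errors are zero.

**Theorem 2.** *(a) Let $Y$ be standard normal. There are $k_n\to\infty$ and $(k_n,1/2)$-regular trees for which $\Delta_1\to\infty$.*

*(b) Fix $k\ge1$ and $\beta\in(1/2,1)$. If $Y$ is Bernoulli$(\pi)$ with $\pi>0$ small enough, the $(k,\beta)$-CART tree has $\liminf_n\Delta_1>0$.*

PROOF. In both parts, for fixed $k$, terminal nodes will have at most $N_0$ cases, with $N_0$ independent of $n$ and $\pi$. The cases in $L$ are then among the $N_0$ nearest to $\mathbf x$ on either side, so

$$\mathbb Ea(L)^2\le2N_0\,\mathbb EY^2.\tag{5.4}$$

(a) Fix $k$ and a large $N_0=N_0(k)$. Starting at the root, treat a node with $N\ge N_0$ cases as follows.

Divide the middle third of its cases into blocks of $9k$ consecutive cases. Select the block with the largest minimum response, and split just to its left. From the right daughter, of size $N'$, split off the leftmost $\lceil\sqrt{kN'}\rceil$ cases. Repeat this last operation on the piece split off until it has fewer than $9k$ cases. That piece is terminal. Call it the *target*; it lies within the selected block. Every node that branches off this chain starts the construction afresh, or is terminal if it has fewer than $N_0$ cases.

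The tree is $(k,1/2)$-regular, since $\lceil\sqrt{kN'}\rceil\le N'/2$ for $N'\ge9k$. Each repetition at least halves $\log(N'/4k)$. The chain therefore has at most $\log_2\log N+C$ steps, and coin tossing follows it to the target with probability at least $c/\log N$.

For large $N$, all responses in a given block exceed $\sqrt{\log N/(18k)}$ with probability at least $N^{-1/2}$. Fix $\ell$, and take a union bound over the at most $n^2$ runs of consecutive cases. With probability tending to one, the selected block has this property in every run of length $N\ge n^{2^{-\ell}}$. These runs include all nodes of depth at most $\ell$.

On this event, each fresh start $A$ of depth at most $\ell$ contributes at least $c_kQ(A)$, through its own target, to the conditional mean of $a(\tilde L)^2$. One of each pair of siblings is a fresh start, so the starts at depths $1,\dots,\ell$ have total mass $\ell/2$. As $\ell$ is arbitrary, $\mathbb Ea(\tilde L)^2\to\infty$. By (5.4),

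$$\Delta_1=\mathbb Ea(\tilde L)^2-\mathbb Ea(L)^2\to\infty$$

for each fixed $k$. A diagonal argument gives $k_n\to\infty$.

(b) Fix $1<\lambda<2\beta$ and put $K=\pi^{-\lambda}$. Construct the cascade of Step 2 from the learning cases alone, with $m=n$, marks $Y_i$, and no node declared faulty. The verification there applies for large $K$, since every internal node is a coin node.

A fixed set of $s$ cases has a proportion of ones outside $[\pi/2,2\pi]$ with probability at most $2e^{-\pi s/8}$. Let $U_j(S)=\pi s_j/8$ if $\mathscr D(S)$ contains such a set of size at least $s_j$, and $U_j(S)=0$ otherwise. As in (4.4), the path meets such a node of size at least $K$ with probability at most $C\log K/(\pi K)$. This is below $1/2$ for small $\pi$.

Let $A$ be the first node on the path with at most $K^{1/\beta}$ cases. For large $n$, (2.2) gives $N(A)\ge K$. With probability at least $1/2$, its number of ones $\nu$ therefore satisfies $1\le\nu\le2\pi K^{1/\beta}$.

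Consider a route from $A$ to a terminal node containing a one. Call a split on it *separating* if both daughters contain a one. At any other split, the CART criterion would strictly improve if a zero were moved out of the daughter containing the ones. So one of two things holds:

* That daughter has the smallest size allowed by (2.2). This happens at most $C\log\log K$ times along the route.
* Its case next to the cut is a one. Then the number of end cases of the current node that are zeros falls by one.

The number of zero end cases starts at most at two. It can increase only at a separating split, and then only by one. A route with $s$ separating splits thus has length at most $2s+C\log\log K$.

There are at most $\nu$ such routes, and their values $2^{-s}$ sum to one. By Cauchy–Schwarz, their values $4^{-s}$ sum to at least $1/\nu$. Hence

$$\mathbb P\{a(\tilde L)>0\}\ge\tfrac14\pi^{\lambda/\beta-1}(\log K)^{-C}.$$

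Since $\lambda/\beta-1<1$, the ratio of this bound to $\pi$ tends to infinity as $\pi\to0$. Finally, by (5.4),

$$\Delta_1=\mathbb E\{a(\tilde L)-\pi\}^2-\mathbb E\{a(L)-\pi\}^2\ge N_0^{-2}\,\mathbb P\{a(\tilde L)>0\}-2(N_0+1)\pi,$$

which is bounded away from zero in $n$ when $\pi$ is small. □

**Remark 2.** The trees in (a) are regular for every $\beta\le1/2$. Thus the error in (5.3) vanishes for all splitting rules, all laws satisfying (2.1) and all $k_n\to\infty$ if and only if $\beta>1/2$. The splitting rule in (a) is artificial. We do not decide whether CART with $\beta=0$ obeys the formula when $k$ grows more slowly than $\log n$. Forests with fixed node size are known to be inconsistent [13], but this does not imply (b), because estimation errors could cancel in the difference defining VIMP.

## 6. Random forests

Consider forests of $(k,\beta)$-CART trees, with $n$ now the number of cases used by each tree. Fix $d$, $q$ and $\beta\in(1/2,1)$. Let $k\to\infty$ and $k/n\to0$. The number of trees may depend on $n$ in any way. Assume (2.1), that $\mu$ is continuous, and that $\mathbf x$ has a continuous positive density $f$ on $[0,1]^d$. Then (3.1) holds.

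The *gain* of a split of $A$ into $A'$ and $A''$ is

$$P(A'\mid A)P(A''\mid A)\{a_0(A')-a_0(A'')\}^2.$$

For a closed box, possibly degenerate, define conditional quantities by mapping $[0,1]^d$ onto it affinely in each coordinate and weighting by $f$. Then $a_0(A)$, the best gain for each variable, and the oscillation $\omega(A)$ of $\mu$ on $A$ are continuous on the compact space of boxes. We assume:

**(H)** Every closed box with $\omega(A)>0$ has a split with positive gain.

This is a qualitative relative of the impurity decrease condition of [16]. It holds when the covariates are independent and $\mu$ is additive, or monotone in each variable. Indeed, if all gains vanish, the conditional mean of $\mu$ given any one variable is constant on $A$. For these two classes, $\mu$ is then constant on $A$.

The next lemma adapts a compactness argument of Scornet, Biau and Vert [14] to noised up paths. Let $D_\ell$ be the node at depth $\ell$ on the path.

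**Lemma 3.** *For fixed $\ell$ and large $n$, the node $D_\ell$ exists and is split. The gain of that split is within $o_P(1)$ of the best gain among its candidate variables. Moreover, for every $\delta>0$,*

$$\lim_{\ell\to\infty}\limsup_n\mathbb P\{\omega(D_\ell)\ge\delta\}=0.$$

PROOF. By (2.2), $N(D_\ell)\ge n^{\beta^\ell}$ and $N(D_\ell)/k\ge(n/k)^{\beta^\ell}\to\infty$. This gives the first claim.

We use the relative Vapnik–Chervonenkis inequality [15, Theorem 5.1]. With probability tending to one, every box in $\mathbb R^{d+1}$ of probability $\pi$ has empirical probability within $C(\sqrt{\pi\log n/n}+\log n/n)$ of $\pi$. Apply this to $A\times\mathbb R$, $A\times(z,\infty)$ and $A\times(-\infty,-z)$. Integrate over $0\le z\le\log n$, and use (2.1) for the remainder. For each $\epsilon>0$ we obtain, in probability,

$$N(A)/(nP(A))\to1,\qquad a(A)-a_0(A)\to0,$$

uniformly over boxes with $\max\{N(A),nP(A)\}\ge n^\epsilon$.

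The CART criterion divided by $N(D_\ell)$ is therefore uniformly close to the gain over admissible splits. With probability tending to one, all splits whose daughters have conditional probability at least $\epsilon$ are admissible. The others have gain at most $4\epsilon$, since $|\mu|\le1$. This proves the second claim.

By (H) and compactness, there is $g>0$ such that every box with $\omega\ge\delta$ has a split of gain at least $2g$. The gain of any split is at most $2|a_0(A')-a_0(A)|$ for *either* daughter $A'$. By uniform continuity of $a_0$, a split with gain at least $g$ reduces the sum of the side lengths by at least some $\zeta>0$, whichever daughter is taken. No path has more than $d/\zeta$ such splits.

Given the past, the best variable for the current node is a candidate with probability $q/d$. Hence

$$\mathbb P\{\omega(D_\ell)\ge\delta\}\le\mathbb P\{\text{binomial}(\ell,q/d)\le d/\zeta\}+o(1).\qquad\square$$

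In particular, $\omega(\tilde L)\to0$ and $a_0(L)\to\mu(\mathbf x)$ in probability. Theorem 1 then gives

$$\Delta_v=\mathbb E\Big\{\mu(\mathbf x)-\frac1B\sum_ba_0(\tilde L_b)\Big\}^2+o(1).\tag{6.1}$$

### 6.1. Which variables have zero importance

Let $W$ be a possibly empty set of *pure noise* variables. These are independent uniforms, jointly independent of $(\mathbf x_{-W},Y)$.

**Theorem 3.** *(a) Under the split rule or the permutation rule,*

$$\liminf_n\Delta_v\ge\mathbb E\operatorname{Var}\{\mu(\mathbf x)\mid\mathbf x_{-v}\},$$

*and $\Delta_v\to0$ if and only if $\mu$ does not depend on $x_v$.*

*(b) Under the subtree rule, if $\mu$ is not constant and $q\le|W|$, then $\liminf_n\Delta_v>0$ for every $v\in W$.*

PROOF. (a) Given $\mathbf x_{-v}$, the average in (6.1) is independent of $x_v$. This gives the lower bound, which is positive if $\mu$ depends on $x_v$. The box $\tilde L_b$ contains a point that agrees with $\mathbf x$ outside coordinate $v$. If $\mu$ does not depend on $x_v$, it follows that $|a_0(\tilde L_b)-\mu(\mathbf x)|\le\omega(\tilde L_b)$, and (6.1) tends to zero.

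(b) With positive probability, all candidates at the root are in $W$. By symmetry, the root splits on $x_v$ with probability at least some $2\pi>0$ not depending on $n$. So, with probability at least $\pi$, at least a fraction $\pi$ of the trees do this. These trees and their noised up values are independent of $\mathbf x$.

Put $\omega=\max\mu-\min\mu$. If the mean of their values $a_0(\tilde L_b)$ is in the lower half of the range of $\mu$, the average in (6.1) is at most $\max\mu-\pi\omega/2$. Otherwise it is at least $\min\mu+\pi\omega/2$. In either case, with conditional probability bounded away from zero, $\mu(\mathbf x)$ is within $\pi\omega/4$ of the relevant extreme. The squared error is then at least $(\pi\omega/4)^2$. □

### 6.2. The exact limit

Given $\mathbf x$, define a *population path* of boxes $D_0^*\supset D_1^*\supset\cdots$, starting from $[0,1]^d$. At each step draw $q$ candidates. If all are in $W$, keep the box. Otherwise make the split of largest gain among the candidates, and choose a daughter by the noising rule. When $q=1$, drawing $v\in W$ counts as a split on $x_v$ for the subtree rule. The boxes are nested, so

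$$Z=\lim_\ell a_0(D_\ell^*)$$

exists by continuity.

**Theorem 4.** *Suppose the split of largest gain is unique for every box the population path can reach and every candidate set not contained in $W$. For the subtree rule with $v\in W$, suppose also that $q=1$ or $q>|W|$. Then, uniformly in $B$,*

$$\Delta_v=\mathbb E\{\mu(\mathbf x)-\mathbb E(Z\mid\mathbf x)\}^2+\frac1B\,\mathbb E\operatorname{Var}(Z\mid\mathbf x)+o(1).\tag{6.2}$$

PROOF. The candidate sets met along a noised up path are independent and uniform. They are independent of the data, of $\mathbf x$ and of the noising randomness. For tree $b$, drive a population path with these same sets and the same noising randomness. Given $\mathbf x$, the resulting limits $Z_b$ are independent copies of $Z$.

We show by induction on $\ell$ that, outside the coordinates $W$, the corners of $D_\ell$ and $D_\ell^*$ differ by $o_P(1)$. A split on $W$ has gain zero and changes none of the other sides. If some candidate is outside $W$, the unique best gain is positive. Lemma 3 and continuity then show that the chosen variable agrees with the population choice with probability tending to one, and that the cut point converges. Almost surely neither $\mathbf x$ nor its permuted version lies on a population cut. Both paths therefore take the same side with probability tending to one.

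Now $a_0$ does not depend on the sides in $W$, and $|a_0(\tilde L)-a_0(D_\ell)|\le\omega(D_\ell)$. Letting $n\to\infty$ and then $\ell\to\infty$ gives $\mathbb E|a_0(\tilde L_b)-Z_b|\to0$, uniformly in $b$. Substitute in (6.1) and condition on $\mathbf x$. □

For the permutation rule, $\tilde L$ contains the permuted covariate. So (6.2) holds with $Z$ equal to $\mu$ at that covariate, and uniqueness is not needed. The cases $B=1$ and $B\to\infty$ are the two limits found in [7]. Here they hold for node sizes that grow arbitrarily slowly.

For the subtree rule with $v\in W$ and $q>|W|$, the population path tosses no coin and $Z=\mu(\mathbf x)$. Under the uniqueness assumption, and for nonconstant $\mu$, Theorems 3 and 4 therefore show that pure noise has vanishing VIMP exactly when $q>|W|$.

## 7. An example

Let $\mathbf x$ be uniform on $[0,1]^d$, let $Y=x_1+\varepsilon$ with independent Gaussian errors, and let $q=1$. The assumptions of Section 6 hold after rescaling $Y$. Every population split halves the current interval for $x_1$.

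Under the subtree rule, $Z$ copies the first $G$ binary digits of $x_1$ and continues with fair random digits. Here $G$ is the number of splits on $x_1$ before the first split on $x_v$. For $v=1$ we have $G=0$. For $v\ne1$ we have $\mathbb P(G\ge j)=2^{-j}$, whatever the value of $d$. In that case

$$\mathbb E\{x_1-\mathbb E(Z\mid\mathbf x)\}^2=\frac14\sum_{j\ge1}4^{-j}(1-2^{-j})^2=\frac1{35},\qquad\mathbb E(x_1-Z)^2=\frac12\sum_{j\ge1}4^{-j}(1-2^{-j})=\frac2{21}.$$

Table 1 lists the resulting values of (6.2).

TABLE 1
*Limiting VIMP for a forest of $B$ trees when $\mu(\mathbf x)=x_1$ and $q=1$.*

| Rule | Signal variable | Each noise variable |
|---|---|---|
| Subtree | $\frac1{12}+\frac1{12B}$ | $\frac1{35}+\frac1{15B}$ |
| Split or permutation | $\frac1{12}+\frac1{12B}$ | $0$ |

Section 3.1 of [1] argued that, with many noise variables, averaging over trees would remove their spurious importance. With $q=1$ this does not happen. As $B\to\infty$, each noise variable keeps $12/35$ of the importance of the signal, however many such variables there are. The split rule, suggested in the same section as a remedy, does remove it.

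## References

[1] Ishwaran, H. (2007). Variable importance in binary regression trees and forests. *Electron. J. Statist.* **1** 519–537.

[2] Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

[3] Breiman, L. (2001). Random forests. *Machine Learning* **45** 5–32.

[4] Zhu, R., Zeng, D. and Kosorok, M. R. (2015). Reinforcement learning trees. *J. Amer. Statist. Assoc.* **110** 1770–1784.

[5] Gregorutti, B., Michel, B. and Saint-Pierre, P. (2017). Correlation and variable importance in random forests. *Stat. Comput.* **27** 659–678.

[6] Ramosaj, B. and Pauly, M. (2019). Asymptotic unbiasedness of the permutation importance measure in random forest models. arXiv:1912.03306.

[7] Bénard, C., Da Veiga, S. and Scornet, E. (2022). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika* **109** 881–900.

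[8] Lu, M. and Ishwaran, H. (2024). Model-independent variable selection via the rule-based variable priority. arXiv:2409.09003.

[9] Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[10] Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* **99** 75–118.

[11] Ishwaran, H., Kogalur, U. B., Blackstone, E. H. and Lauer, M. S. (2008). Random survival forests. *Ann. Appl. Statist.* **2** 841–860.

[12] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

[13] Chetverikov, D., Shaikh, A. and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.

[14] Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* **43** 1716–1741.

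[15] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

[16] Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50** 3415–3438.
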